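# A Sharp Order Barrier for One-Step Stochastic Gradient Integrators of Underdamped Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest mean square error of time averages that a one-step integrator for underdamped Langevin dynamics can reach with $k$ fresh stochastic gradients per step, in fixed dimension. We require the local error to be $\mathcal O(h^{3/2})$ in position and $\mathcal O(h)$ in velocity, in every moment and with linear growth in the state. On a family of Gaussian targets, every such integrator has worst-case error at least $c(h^{6k-2}+\frac1{1+Nh})$ over bounded test functions, where $h$ is a small time step and $N$ is the number of iterations. We construct an integrator that attains this bound for sufficiently smooth dissipative potentials and unbiased stochastic gradients of linear growth. The optimal order is therefore $3k-1$. If the local position error is relaxed to $\mathcal O(h^{p+1/2})$ with $\frac12<p\le1$, the optimal order becomes $\lceil k\frac{2p+1}{2p-1}\rceil-1$, which increases as the pathwise accuracy decreases.

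**Keywords** underdamped Langevin dynamics, stochastic gradient, order barrier, statistical error

**MSC2020** 60H35, 65C30, 37M05

## 1 Introduction

A standard way to compute averages under $\pi(x,v)\propto e^{-U(x)-|v|^2/2}$ on $\mathbb R^{2d}$ is to discretize the underdamped Langevin dynamics

$$\dot x_t=v_t,\qquad \dot v_t=-\nabla U(x_t)-\gamma v_t+\sqrt{2\gamma}\,\dot B_t. \tag{1}$$

For a numerical solution $Z_n=(X_n,V_n)$ with time step $h$ and a test function $f$, put

$$e(N,h)=\frac1N\sum_{n=0}^{N-1}f(Z_n)-\pi(f). \tag{2}$$

Following Ye and Zhou [1], we call $\mathbb E[e^2(N,h)]$ the *statistical error*.

For strongly convex $U$ and large $\gamma$, they prove that strong order $p$ gives the statistical error $\mathcal O(h^{2p}+\frac1{Nh})$. When $\nabla U$ is replaced by an unbiased estimator $b(x,\omega)$, their bound becomes $\mathcal O(h^{\min\{2p,2\}}+\frac1{Nh})$. They describe the exponent 2 as optimal and ask how the error depends on the batch size.

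We show that the exponent 2 cannot be raised within their class of integrators. Outside that class, the batch size $k$ determines the best exponent, and higher pathwise accuracy makes it smaller. We measure pathwise accuracy by the *position order* $p\in(\frac12,1]$, which means local errors $\mathcal O(h^{p+1/2})$ in position and $\mathcal O(h)$ in velocity (Definition 2). The stochastic gradient Euler–Maruyama (SG-EM) and UBU (SG-UBU) integrators have position order 1. Set

$$r=\Big\lceil k\,\frac{2p+1}{2p-1}\Big\rceil-1,\qquad\text{so that } r=3k-1\text{ when }p=1. \tag{3}$$

Our results concern small $h$ and are stated precisely in Sections 5 and 6.

**Theorem 1 (informal).** Suppose a one-step integrator uses $k$ independent samples of $\omega$ per step and has position order $p$. Then, for one of $r+2$ Gaussian problems and some $|f|\le1$,

$$\mathbb E[e^2(N,h)]\ge c\Big(h^{2r}+\frac1{1+Nh}\Big).$$

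If the update is smooth in the state, $f$ can be taken with three bounded derivatives.

**Theorem 2 (informal).** Let $k=p=1$. If the integrator belongs to the class of [1], or has strong order greater than 1 with exact gradients, then $h^4$ can be replaced by $h^2$ in this lower bound, again on Gaussian problems.

**Theorem 3 (informal).** Let $U$ be dissipative with bounded derivatives of orders $2,\dots,r+1$, and let $b$ be unbiased with linear growth. For every $\gamma>0$, there is an integrator of position order $p$ with $k$ evaluations of $b$ per step such that, for measurable $f$ of polynomial growth,

$$\mathbb E[e^2(N,h)]=\mathcal O\Big(h^{2r}+\frac1{1+Nh}\Big).$$

For $k=p=1$ and smooth $b$, an explicit scheme attains this bound.

For $p=1$, optimizing over $h$ gives the rate $N^{-(6k-2)/(6k-1)}$. This is $N^{-4/5}$ with one stochastic gradient per step and $N^{-10/11}$ with two, against $N^{-2/3}$ in [1].

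Earlier work follows two main lines. The first analyzes or corrects particular integrators. The first-order bias of SG-UBU is studied in [2, 3, 4], and [2, 3] identify its coefficient. That mini-batching limits even an exact integrator was observed in [5]. Corrections based on the noise covariance appear in [6, 7], and second order is known for finite sums with variance reduction [2].

The closest result to Theorem 3 is due to Ye, Wang, Lin and Kong [8]. For overdamped dynamics with $U\in C^8$, they obtain $\mathcal O(h^4+\frac1{Nh})$ from a batch of at least two samples, each evaluated at two points. They allow unbounded noise with finitely many moments, which we do not. Our integrators reach the same order with one evaluation, and fifth order with two. The principle that integration by parts can raise the order for the invariant measure is due to Abdulle, Vilmart and Zygalakis [9].

The second line does not require pathwise approximation of (1) on a fixed grid. Velocity jump processes can be exact with subsampled or split forces [10, 11], and rejection methods achieve high accuracy with light-tailed stochastic gradients [12]. Our velocity update borrows from [10, 11] the idea of a balance condition that is linear in the force. The lower bounds in [12, 13] concern the total number of queries of an arbitrary sampler. They do not give an order barrier for integrators with bounded noise, and we know of no earlier determination of the order (3).

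Our results have several limitations. The barrier does not cover methods that store past gradients, carry extra variables, or draw an unbounded number of samples in a step. We do not track the dependence of the constants on $d$ or $k$. The general integrator is designed to prove sharpness: it solves two auxiliary ODEs per step, although these require no further gradient evaluations.

Section 2 gives the setting and the main idea. Section 3 defines the integrators, and Section 4 estimates their one-step defect. Sections 5 and 6 prove the lower and upper bounds. The longer proofs of lemmas are in the Appendix.

## 2 Setup and main ideas

### 2.1 Notations

Write $z=(x,v)$ and $\langle z\rangle=1+|z|$. Let $\|\cdot\|_q$ be the $L^q$ norm of a random variable, $g$ the standard Gaussian density on $\mathbb R^d$, and $\mathbf e_i$ the coordinate vectors. The letters $\beta,\kappa,\mu,\nu$ denote multi-indices, and $\mathrm{He}_\beta=(-1)^{|\beta|}\partial^\beta g/g$ are the Hermite polynomials. When constructing integrators, we normalize $\int e^{-U}=1$.

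**Processes.** The transition kernel of an integrator is $P$. The solution of (1) started at $Z_0=z$, with the same Brownian motion as the integrator, is $Z_0(t)=(X_0(t),V_0(t))$.

**Test functions.** The class $\mathcal B_m$ consists of the measurable $f$ with $|f|\le\langle z\rangle^{2m}$. The class $\mathcal C$ consists of the $f\in C^3$ with $|\nabla^jf|\le1$ for $0\le j\le3$.

**Exponents.** Put $\alpha=p+\frac12\in(1,\frac32]$. The integer $r$ in (3) is characterized by

$$\sigma:=r-\alpha(r-k)>0,\qquad \alpha(r+1-k)\ge r+1. \tag{4}$$

In particular, $\sigma\le\alpha-1\le\frac12$ and $r\ge k+1$.

**Constants.** Positive constants $C,c,M,h_0$ may depend on $k,p,d,\gamma,m$ and the problem. They do not depend on $h$, $N$, or the choice of test function within its class. A quantity is $\mathcal O(h^\infty)$ if it is $\mathcal O(h^j)$ for every $j$.

### 2.2 Assumptions

A *problem* consists of a potential $U$ and a stochastic gradient $b$.

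**A1** $U\in C^{r+1}(\mathbb R^d)$ and $|\nabla^jU|\le C_1$ for $2\le j\le r+1$.

**A2** $x\cdot\nabla U(x)\ge c_0|x|^2-C_0$ for some $c_0,C_0>0$.

**A3** $b$ is measurable, $\mathbb E[b(x,\omega)]=\nabla U(x)$, and $|b(x,\omega)|\le C_1\langle x\rangle$.

**A3′** A3 holds, $b(\cdot,\omega)\in C^4$, and $|\nabla^jb|\le C_1$ for $1\le j\le4$.

For $k=p=1$, A1–A3 follow from the assumptions of [1]. We use A3′ only for the explicit scheme.

The lower bounds use the following *Gaussian problems*, where $u=\mathbf e_1$ and $\theta\in[0,1]$:

$$U_\theta(x)=\tfrac12|x|^2+\theta\,u\cdot x,\qquad b(x,\omega)=x+\omega u,\qquad\omega\sim\mathrm{Bernoulli}(\theta). \tag{5}$$

They satisfy all the assumptions above, and those of [1] on $U$ and $b$, with constants independent of $\theta$.

### 2.3 Main idea

The following informal count explains (3).

1. The bias is governed by the one-step defect $\pi(P\phi-\phi)$ divided by $h$.
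2. Moving the position by $hv$ changes $e^{-U}$ by a factor whose expansion contains $h^n(v\cdot\nabla U)^n$ for every $n$. The integrator must compensate for these terms.
3. With $k$ samples, it can estimate only $k$ factors of $\nabla U$ without bias.
4. The other $n-k$ factors must come from derivatives in $x$, through $\nabla e^{-U}=-\nabla U\,e^{-U}$. A position perturbation of size $h^\alpha$ supplies these derivatives with a coefficient of size at most $h^{\alpha(n-k)}$.

Thus the $n$-th term can be cancelled when $h^n\ll h^{\alpha(n-k)}$, that is, when $n\le r$.

## 3 Numerical integrators and stability

**Definition 1.** A *$k$-sample integrator* computes $Z_{n+1}$ by a measurable rule from $Z_n$, the Brownian increments on $[nh,(n+1)h]$, auxiliary random variables, and the functions $b(\cdot,\omega_1),\dots,b(\cdot,\omega_k)$. The $\omega_l$ are independent copies of $\omega$. They and the auxiliary variables are drawn independently at each step. The rule may depend on $h,\gamma,d$ and the constants in the assumptions, but it has no other access to $U$ or to the law of $\omega$.

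**Definition 2.** An integrator has *position order $p$* on a problem if, for every $q\ge1$, all $Z_0=z$ and all small $h$,

$$\|X_1-X_0(h)\|_q\le C_qh^{p+\frac12}\langle z\rangle,\qquad\|V_1-V_0(h)\|_q\le C_qh\langle z\rangle. \tag{6}$$

It is *smooth* if, almost surely, $z\mapsto Z_1$ is $C^3$ and $|\nabla_z^j(Z_1-z)|\le Ch$ for $j=1,2,3$.

**Remark 1.**

1. Definition 1 allows any number of evaluations of the $k$ sampled functions and their derivatives.
2. SG-EM and SG-UBU are one-sample integrators. On the problems (5), both are smooth and have position order 1.
3. Since $\nabla U$ is Lipschitz and $\alpha\le\frac32$, condition (6) implies

$$\|X_1-x-hv\|_q\le Ch^\alpha\langle z\rangle,\qquad\|Z_1-z-(0,\sqrt{2\gamma}B_h)\|_q\le Ch\langle z\rangle. \tag{7}$$

### 3.1 An explicit integrator

Let $\mathcal E(t)=e^{-\gamma t}$ and $\mathcal F(t)=(1-e^{-\gamma t})/\gamma$, and omit the argument when $t=h$. Put $\tau=\mathcal F/\mathcal E=h+\mathcal O(h^2)$. With an independent $\xi\sim g$, define

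$$G_v=\sqrt{2\gamma}\int_0^h\mathcal E(h-t)\,\mathrm dB_t,\qquad G_x=\sqrt{2\gamma}\int_0^h\mathcal F(h-t)\,\mathrm dB_t+\mathbf 1_{\{p<1\}}h^\alpha\xi,$$

$$\mathcal U(x,v)=(x+\mathcal Fv+G_x,\ \mathcal Ev+G_v).$$

For $p=1$, the map $\mathcal U$ is the exact step of (1) with zero force. Denote its kernel by $Q$. We can write $G_x=\mathbb E[G_x|G_v]+s\eta$, where $\eta\sim g$ is independent of $G_v$ and $s\asymp h^\alpha$.

Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Both of our integrators have the form

$$Z_1=\mathcal U\big(x+\chi(z/\Lambda)\Delta_x,\ v-\tau b_k+\chi(z/\Lambda)\Delta_v\big),\qquad b_k=b(x,\omega_k). \tag{8}$$

Without the corrections $\Delta_x$ and $\Delta_v$, this is a kick (B) followed by a free flight (U).

**Definition 3.** For $k=p=1$, the *corrected BU integrator* is (8) with $\Lambda=h^{-1/4}$ and

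$$\Delta_x=\frac{h^2}2(b_1\cdot v)\,v,\qquad\Delta_v=-\frac{h^2}2(b_1\cdot v)\,b_1. \tag{CBU}$$

### 3.2 An integrator for general $k$ and $p$

The construction has three ingredients.

**A signed density that $Q$ maps close to $\pi$.** Let $\varsigma^2=(\tau-\mathcal F)^2+\operatorname{Var}(u\cdot G_x)=\mathcal O(h^{2\alpha})$. With $\zeta\sim g$, set

$$a_\kappa(v)=\frac1{\kappa!}\mathbb E\big[(\tau v+\mathrm i\varsigma\zeta)^\kappa\big],\qquad\rho(x,v)=g(v)\sum_{|\kappa|\le r}a_\kappa(v)\,\partial^\kappa e^{-U}(x). \tag{9}$$

The $a_\kappa$ are real polynomials with $a_0=1$, $a_{\mathbf e_i}=\tau v_i$ and $|a_\kappa|\le C(h\langle v\rangle)^{|\kappa|}$. The next lemma rewrites $\rho$ with at most $k$ factors involving $U$ in front of $e^{-U}$.

**Lemma 1.** For $2\le|\kappa|\le r$, the function $\partial^\kappa e^{-U}$ is a finite sum, whose form does not depend on $U$, of terms

$$\pm\,\partial^\beta\big(\partial^{\mu_1}U\cdots\partial^{\mu_j}U\,e^{-U}\big),\qquad|\beta|+\sum_l|\mu_l|=|\kappa|,\quad j,|\beta|,|\mu_l|\ge1. \tag{10}$$

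In each term, either $j=k$ and $|\mu_k|=1$, or $j<k$ and $|\beta|=1$.

*Proof.* Start from $j=0$ and $\beta=\kappa$. While a term has $j<k$ and $|\beta|\ge2$, move one derivative inside by the product rule. The derivative either falls on an existing factor or creates a new last factor $-\partial_iU$. The process stops at terms of the stated form. ∎

**Estimators of these factors.** Let $Y_1,\dots,Y_{k-1}$ be independent and uniform on $[-1,1]^d$. Let $\ell_\nu$ be the polynomials of degree at most $r-1$ with $\mathbb E[\ell_\nu(Y)Y^{\nu'}]=\nu!\,\mathbf 1_{\{\nu=\nu'\}}$ for $|\nu|,|\nu'|\le r-1$, where $Y$ has the same uniform law. For $\mu\ne0$, let $i(\mu)$ be the first index with $\mu_i>0$, and put $\mu^-=\mu-\mathbf e_{i(\mu)}$. Define

$$\hat U_{l,\mu}=h^{1-|\mu|}\ell_{\mu^-}(Y_l)\ \mathbf e_{i(\mu)}\cdot b(x+hY_l,\omega_l)\quad(l<k),\qquad\hat U_{k,\mathbf e_i}=\mathbf e_i\cdot b_k.$$

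These require $k$ evaluations of $b$ in total. Let $c_\beta(x,v)$ be the sum of

$$\pm(-1)^{|\beta|}a_\kappa(v)\,\hat U_{1,\mu_1}\cdots\hat U_{j,\mu_j}$$

over all $\kappa$ and all terms (10) with the given $\beta$. Each summand is at most $Ch^{|\beta|+j}\langle z\rangle^{2r}$. If $|\beta|\ge2$, then $j=k$ and $|\beta|\le r-k$. Hence, by (4),

$$|c_\beta|\le Ch^2\langle z\rangle^{2r}\quad\text{if }|\beta|=1,\qquad|c_\beta|\le Ch^{\sigma+\alpha|\beta|}\langle z\rangle^{2r}\quad\text{for all }\beta. \tag{11}$$

**A transport map.** For a smooth compactly supported vector field $A$ on $\mathbb R^d$, put $A^\star(y)=y\cdot A(y)-\operatorname{div}A(y)$. If $|A^\star|\le\frac12$, let $T_A$ be the time-one map of

$$\dot y=\frac{A(y)}{1+tA^\star(y)}.$$

The densities $(1+tA^\star)g$ solve the associated continuity equation. Therefore $T_A$ sends $g$ to $(1+A^\star)g$, and $|T_A(y)-y|\le2\sup|A|$. This is Moser's construction [14].

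**Definition 4.** Let $\Lambda=h^{-\sigma/(8r)}$. For $|z|\le2\Lambda$, set

$$A_1(y)=-\tau b_k\,\chi\Big(\frac y{3\Lambda}\Big),\qquad\tilde v=T_{A_1}(v),\qquad J=1-\tau b_k\cdot\tilde v,$$

$$A_2(y)=\frac{\chi(y/\Lambda)}J\sum_\beta\frac{c_\beta(x,\tilde v)}{s^{|\beta|}}\,\mathrm{He}_{\beta^-}(y)\,\mathbf e_{i(\beta)},\qquad\tilde\eta=T_{A_2}(\eta).$$

The *transported BU integrator* is (8) with

$$\Delta_x=s(\tilde\eta-\eta),\qquad\Delta_v=\tilde v-v+\tau b_k. \tag{TBU}$$

By A3 and (11), we have $|A_1|+|A_1^\star|\le Ch\Lambda^2$ and $|A_2|+|A_2^\star|\le Ch^\sigma\Lambda^{3r}$. Both bounds tend to zero. For small $h$, the step is thus well defined, with $J\in[\frac12,\frac32]$ and $|\tilde\eta-\eta|\le1$.

### 3.3 Consistency and stability

In Lemmas 2, 3 and 5, the integrator is either (TBU) under A1, A2, A3, or (CBU) under A1, A2, A3′. The proofs are in the Appendix.

**Lemma 2.** For every $q\ge1$ and small $h$,

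$$\big\|Z_1-z-h(v,-b_k-\gamma v)-(0,\sqrt{2\gamma}B_h)\big\|_q\le Ch^\alpha\langle z\rangle. \tag{12}$$

In particular, the integrator has position order $p$. It is smooth on the problems (5).

**Lemma 3.** For every integer $m\ge1$, there are $C,c,h_0>0$ such that for $h\le h_0$ the kernel $P$ has an invariant law $\pi_h$ with $\pi_h(\langle z\rangle^{2m})\le C$, and

$$|P^nf(z)|\le C\langle z\rangle^{2m},\qquad|P^nf(z)-\pi_h(f)|\le Ce^{-cnh}\langle z\rangle^{2m}$$

for all $f\in\mathcal B_m$ and $n\ge0$.

## 4 Estimate of the one-step defect

The upper bound rests on two approximate identities.

**Lemma 4.** Assume A1 and A2. Then $|\rho(Q\phi)-\pi(\phi)|\le Ch^{r+1}$ for $\phi\in\mathcal B_m$ and $h\le1$.

*Proof.* Let $v\sim g$ be independent of the noise. Put $w=\mathcal Fv+G_x$ and $v'=\mathcal Ev+G_v$, so that $v'\sim g$. The velocity during the flight is a stationary Ornstein–Uhlenbeck process, which gives

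$$\operatorname{Cov}(w,v')=\mathcal FI_d=\operatorname{Cov}(\tau v,v').$$

Hence $\tau v-w\sim\mathcal N(0,\varsigma^2I_d)$ is independent of $v'$. A translation in $x$ yields

$$\rho(Q\phi)=\int\mathbb E\Big[\phi(x,v')\sum_{|\kappa|\le r}a_\kappa(v)\,(\partial^\kappa e^{-U})(x-w)\Big]\mathrm dx.$$

Expand the $\kappa$-th term in $w$ to degree $r-|\kappa|$. The remainders contribute $\mathcal O(h^{r+1})$, because $\|w\|_q=\mathcal O(h)$ and $|\nabla^{r+1}e^{-U}|$ is integrable against every polynomial. By the binomial formula, the main terms add up to

$$\sum_{|\nu|\le r}\frac1{\nu!}\int\mathbb E\big[\phi(x,v')\,(\tau v-w+\mathrm i\varsigma\zeta)^\nu\big]\,\partial^\nu e^{-U}(x)\,\mathrm dx,$$

where $\zeta$ is independent of the other variables. The coordinates of $\tau v-w+\mathrm i\varsigma\zeta$ are independent, rotation-invariant complex Gaussians, and they are independent of $v'$. All terms with $\nu\ne0$ therefore vanish. The remaining term is $\pi(\phi)$. ∎

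**Lemma 5.** For $\phi\in\mathcal B_m$ and small $h$, we have $|\pi(P\phi)-\rho(Q\phi)|\le Ch^{r+1}$. Consequently,

$$|\pi(P\phi-\phi)|\le Ch^{r+1}. \tag{13}$$

For the lower bounds, we need to pass from a defect to a statistical error without assuming ergodicity. Fix an initial state and put

$$\mathsf E(N,h)=\sup_{f\in\mathcal T}\mathbb E[e^2(N,h)],$$

where $\mathcal T=\mathcal C$ if the integrator is smooth, and $\mathcal T=\mathcal B_0$ otherwise.

**Lemma 6.** Let an integrator have position order $p$ on a problem satisfying A1–A3. Let $\mathcal D$ be a bounded subset of $C^5(\mathbb R^{2d})$ whose elements are supported in a common ball. There are $c,h_0>0$ such that for all $h\le h_0$, $N\ge1$ and $\phi\in\mathcal D$,

$$\mathsf E(N,h)\ge c\Big(\frac{|\pi(P\phi-\phi)|^2}{h^2}+\frac1{1+Nh}\Big).$$

The proof is in the Appendix. Here and in Section 5, the constants may also depend on the integrator and the initial state, and in Lemma 6 they depend on $\mathcal D$.

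## 5 Lower bounds on the statistical error

### 5.1 The order barrier

A subscript $\theta$ refers to the problem (5). Let $\Theta=\{j/(r+1):0\le j\le r+1\}$.

**Theorem 1.** Let $d,k\ge1$, $\gamma>0$ and $p\in(\frac12,1]$. Suppose a $k$-sample integrator has position order $p$ on the problems (5) with $\theta\in\Theta$. For every initial state, there are $c,h_0>0$ such that

$$\max_{\theta\in\Theta}\mathsf E_\theta(N,h)\ge c\Big(h^{2r}+\frac1{1+Nh}\Big)\qquad\text{for all }h\le h_0,\ N\ge1.$$

*Proof.* Put $n=r+1$ and $a=n-k$. Then $a<n$, and $\alpha a\ge n$ by (4). For a step from $z$, define

$$\delta=u\cdot(X_1-hV_1-x).$$

By (7), there is $K$ such that $\|\delta\|_{a+1}\le Kh^\alpha\langle z\rangle$ for all $\theta\in\Theta$.

Let $R\ge2$, to be chosen below, and let $h\le1/(R+1)$. Take a smooth nonzero $\psi\ge0$ supported in the unit ball around $(0,Ru)$, and set

$$\phi_\theta(z)=e^{\theta u\cdot(x-hv)}\psi(z).$$

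Since $\pi_\theta=e^{-\theta^2/2-\theta u\cdot x}\pi_0$, the quantity $D(\theta)=e^{\theta^2/2}\pi_\theta(P_\theta\phi_\theta-\phi_\theta)$ satisfies

$$D(\theta)=\int\mathbb E^z_\theta\big[e^{\theta\delta}\psi(Z_1)\big]\pi_0(\mathrm dz)-\int e^{-\theta hu\cdot v}\psi(z)\,\pi_0(\mathrm dz). \tag{14}$$

We show that the first integral is close to a polynomial in $\theta$ of degree less than $n$, and that the second is not.

*1. The polynomial part.* Given $(\omega_1,\dots,\omega_k)$, the law of $Z_1$ does not depend on $\theta$. A given outcome with $l$ ones has probability $\theta^l(1-\theta)^{k-l}$. Therefore

$$\Pi(\theta)=\sum_{j=0}^{a-1}\frac{\theta^j}{j!}\int\mathbb E^z_\theta\big[\delta^j\psi(Z_1)\big]\pi_0(\mathrm dz)$$

is a polynomial of degree at most $a-1+k=n-1$. The integrals are finite because $|\delta|\le|x|+2$ whenever $\psi(Z_1)\ne0$.

*2. The remainder.* The first integral in (14) differs from $\Pi(\theta)$ by at most

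$$\int e^{|x|+2}\,\mathbb E^z_\theta\big[|\delta|^a\psi(Z_1)\big]\pi_0(\mathrm dz).$$

Use $\psi(Z_1)\le\psi(z)+C|Z_1-z|$, Hölder's inequality and (7). For $\theta\in\Theta$, the last expression is then at most

$$h^n\big(e^3K^a(R+2)^a\,\pi_0(\psi)+C_Rh^{1/2}\big).$$

*3. The $n$-th difference.* Apply the operation $F\mapsto\sum_{j=0}^n(-1)^j\binom njF(j/n)$ to (14). It annihilates $\Pi$. On the second integral it gives

$$\int\big(1-e^{-hu\cdot v/n}\big)^n\psi\,\mathrm d\pi_0\ge\Big(\frac{h(R-1)}{2n}\Big)^n\pi_0(\psi).$$

It follows that

$$2^n\max_{\theta\in\Theta}|D(\theta)|\ge h^n\pi_0(\psi)\Big[\Big(\frac{R-1}{2n}\Big)^n-2^ne^3K^a(R+2)^a\Big]-C_Rh^{n+\frac12}.$$

Since $a<n$ and $K$ does not depend on $R$, we can fix $R$ so that the bracket is positive. Then $\max_\Theta|D(\theta)|\ge ch^{r+1}$ for small $h$. The functions $\phi_\theta$ have a common compact support and are bounded in $C^5$ uniformly in $h$. Lemma 6 completes the proof. ∎

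**Remark 2.** The linear growth in (6) is used twice. It bounds the test functions in Lemma 6, and it decides the borderline case $\alpha a=n$, which includes $p=1$, through the comparison of $R^a$ with $R^n$.

### 5.2 Integrators confined to first order

Consider $U_{1/2}$ with the stochastic gradient (5), and also with its exact gradient. A bar refers to the exact-gradient problem, run with the same Brownian motion and auxiliary variables.

**Theorem 2.** Let a one-sample integrator have position order 1 on these two problems. Assume one of the following conditions.

**(a)** With the exact gradients of $U_0$ and $U_1$, it has strong order $p'>1$. That is, for some $q$,

$$|\mathbb E[Z_1-Z_0(h)]|\le Ch^{p'+1}\langle z\rangle^q,\qquad\|Z_1-Z_0(h)\|_2\le Ch^{p'+\frac12}\langle z\rangle^q.$$

**(b)** It satisfies $\mathbb E[Z_1-\bar Z_1\,|\,\bar Z_1]=0$. Moreover, each of $Z_1,\bar Z_1$ is within $Ch^{3/2}\langle z\rangle$ in $L^4$ of the exact solution driven by the gradient that it uses.

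Then, for every initial state, all small $h$ and all $N\ge1$,

$$\max\{\mathsf E(N,h),\bar{\mathsf E}(N,h)\}\ge c\Big(h^2+\frac1{1+Nh}\Big).$$

Under (a), the bound holds for $\mathsf E$ itself.

*Proof.* Write $\partial_u=u\cdot\nabla_v$ and $\pi=\pi_{1/2}$. Fix $\phi\in C_c^\infty$ with $\pi(\partial_u^2\phi)\ne0$. All remainders below have polynomial growth in $z$.

(a) Let $\mathcal L$ be the generator of (1) for $U_{1/2}$. The generators for $U_0$ and $U_1$ are $\mathcal L_\pm=\mathcal L\pm\frac12\partial_u$. Given $\omega$, the integrator takes an exact-gradient step for $U_\omega$. Taylor's formula and (a) bound the weak local error of that step by $\mathcal O(h^{p'+1})$. Hence

$$P\phi=\tfrac12\big(e^{h\mathcal L_+}+e^{h\mathcal L_-}\big)\phi+o(h^2)=\phi+h\mathcal L\phi+\tfrac{h^2}2\mathcal L^2\phi+\tfrac{h^2}8\partial_u^2\phi+o(h^2).$$

Thus $\pi(P\phi-\phi)=\frac{h^2}8\pi(\partial_u^2\phi)+o(h^2)$.

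(b) We have $Z_1-\bar Z_1=(0,-h(\omega-\frac12)u)+\mathcal O(h^{3/2})$ in $L^4$. Expand $\phi$ around $\bar Z_1$. The linear term has mean zero, so $P\phi-\bar P\phi=\frac{h^2}8\partial_u^2\phi+\mathcal O(h^{5/2})$. One of $|\pi(P\phi-\phi)|$ and $|\pi(\bar P\phi-\phi)|$ is therefore at least $ch^2$.

In both cases, Lemma 6 applies. ∎

Condition (b) is part of Definition 5 of [1], so Theorem 2 covers the whole stochastic gradient class of that paper. The integrator (CBU) has strong order 1 with exact gradients and satisfies the second half of (b). It violates the conditional unbiasedness by a term of order $h^2$.

## 6 Upper bounds on the statistical error

**Theorem 3.** Let $d,k,m\ge1$ be integers, $\gamma>0$ and $p\in(\frac12,1]$. Assume A1, A2 and A3. There are $C,h_0>0$ such that (TBU) satisfies

$$\mathbb E[e^2(N,h)]\le C\Big(h^{2r}+\frac1{1+Nh}\Big)\,\mathbb E\langle Z_0\rangle^{4m}$$

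for all $f\in\mathcal B_m$, $h\le h_0$ and $N\ge1$. If $k=p=1$ and A3′ holds, then (CBU) satisfies the same bound, with $h^{2r}=h^4$.

*Proof.* We use a discrete Poisson equation as in [1], but for the numerical kernel. Put $\bar f=f-\pi_h(f)$ and $\phi_h=h\sum_{n\ge0}P^n\bar f$. By Lemma 3,

$$|\phi_h|\le C\langle z\rangle^{2m},\qquad\frac{1-P}h\,\phi_h=f-\pi_h(f).$$

Integrating against $\pi$ and applying (13) gives

$$|\pi(f)-\pi_h(f)|=\frac{|\pi(P\phi_h-\phi_h)|}h\le Ch^r.$$

For $i\le j$, the Markov property and Lemma 3, applied with $m$ and $2m$, give

$$\big|\mathbb E[\bar f(Z_i)\bar f(Z_j)]\big|\le Ce^{-c(j-i)h}\,\mathbb E\langle Z_0\rangle^{4m}.$$

Summing over $i$ and $j$ bounds the mean square of $\frac1N\sum_{n<N}\bar f(Z_n)$ by $\frac C{1+Nh}\mathbb E\langle Z_0\rangle^{4m}$. Adding the squared bias proves the theorem. ∎

By Lemma 2, both integrators satisfy the hypotheses of Theorem 1 and are smooth on the Gaussian problems. The order $r$ is therefore optimal for general integrators with bounded test functions. It is also optimal for smooth integrators with the $C^3$ test functions of [1].

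## 7 Conclusion

Under A1–A3, the optimal worst-case statistical error of $k$-sample integrators of position order $p$ is of order $h^{2r}+\frac1{1+Nh}$, with $r$ given by (3). At position order 1, each additional stochastic gradient raises the order of the bias by three. With one sample per step, second order is attainable and optimal, while strong order above 1 forces first order.

It remains to determine the dependence of the constants on $d$ and $k$, and to find the corresponding barrier for methods that reuse gradients from earlier steps.

## References

[1] X. Ye and Z. Zhou. Statistical error of numerical integrators for underdamped Langevin dynamics with deterministic and stochastic gradients. arXiv:2405.06871.

[2] J. Lu, X. Ye and Z. Zhou. Mean square error analysis of stochastic gradient and variance-reduced sampling algorithms. arXiv:2511.04413.

[3] X. Ye and Z. Zhang. Semigroup Hessian estimates for underdamped Langevin dynamics. arXiv:2611.26930.

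[4] D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.

[5] G. Franzese, D. Milios, M. Filippone and P. Michiardi. Revisiting the effects of stochasticity for Hamiltonian samplers. arXiv:2106.16200.

[6] S. J. Vollmer, K. C. Zygalakis and Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *J. Mach. Learn. Res.* 17, 2016.

[7] C. Matthews and J. Weare. Langevin Markov chain Monte Carlo with stochastic gradients. arXiv:1805.08863.

[8] X. Ye, Y. Wang, G. Lin and C. X. Kong. Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923.

[9] A. Abdulle, G. Vilmart and K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.* 52, 2014.

[10] J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47, 2019.

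[11] P. Monmarché, M. Rousset and P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360.

[12] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[13] N. S. Chatterji, P. L. Bartlett and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli* 28, 2022.

[14] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.

[15] J. C. Mattingly, A. M. Stuart and D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101, 2002.

[16] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

## Appendix: Additional proofs for Sections 3 and 4

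### A formula for one step of (TBU)

Let $|z|\le\Lambda$, and condition on the variables $\mathcal G=(\omega_1,\dots,\omega_k,Y_1,\dots,Y_{k-1})$. Then

$$Z_1=\big(x+\mathcal F\tilde v+\mathbb E[G_x|G_v]+s\tilde\eta,\ \mathcal E\tilde v+G_v\big),$$

where $\tilde\eta$ is independent of $G_v$ and has density $(1+A_2^\star)g$. Since $(y_i-\partial_i)\mathrm{He}_\beta=\mathrm{He}_{\beta+\mathbf e_i}$, we have

$$A_2^\star(y)=\frac1J\sum_\beta c_\beta(x,\tilde v)\,s^{-|\beta|}\,\mathrm{He}_\beta(y)\qquad\text{for }|y|\le\Lambda.$$

The region $|y|>\Lambda$ has Gaussian mass $\mathcal O(h^\infty)$, also with polynomial weights. Gaussian integration by parts turns $s^{-|\beta|}\mathrm{He}_\beta$ into $\partial_x^\beta$. Uniformly over $\phi\in\mathcal B_m$ and $|z|\le\Lambda$, we obtain

$$\mathbb E[\phi(Z_1)|\mathcal G]=\Big(Q\phi+\frac1J\sum_\beta c_\beta\,\partial_x^\beta Q\phi\Big)(x,\tilde v)+\mathcal O(h^\infty). \tag{15}$$

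### Proof of Lemma 2. Local accuracy

For (CBU), the corrections on $|z|\le2\Lambda$ are at most $Ch^2\langle z\rangle^3\le Ch^{3/2}\langle z\rangle$. After multiplication by the cutoff, their derivatives of orders 1 to 4 are $\mathcal O(h^2\Lambda^2)=\mathcal O(h^{3/2})$.

For (TBU), we have $|\Delta_x|\le s\le Ch^\alpha$. The trajectory defining $\tilde v$ stays in $|y|\le3\Lambda$, where its equation is

$$\dot y=-\frac{\tau b_k}{1-t\tau b_k\cdot y}=-\tau b_k+\mathcal O(h^2\Lambda^3). \tag{16}$$

Since $\Lambda\le h^{-1/32}$, this gives $|\Delta_v|\le Ch^{3/2}$.

Now (12) follows from (8), together with $\|G_x\|_q\le Ch^\alpha$ and $\|G_v-\sqrt{2\gamma}B_h\|_q\le Ch^{3/2}$. The exact solution satisfies (12) with $\nabla U(x)$ in place of $b_k$. Subtracting gives (6).

Smoothness of (CBU) follows from the derivative bounds above, since the linear part of $\mathcal U$ is $I+\mathcal O(h)$. For (TBU) on the problems (5), $b$ is affine in $x$. The derivatives of orders 1 to 3 in $(x,y)$ of the vector field (16) are $\mathcal O(h)$. By the variational equations, so are the $z$-derivatives of $\tilde v-v$, and hence those of $\Delta_v$.

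The polynomials $c_\beta$ and their derivatives obey (11). The vector field defining $\tilde\eta$ therefore has derivatives of orders 1 to 3 in $(z,y)$ bounded by $Ch^\sigma\Lambda^{3r}\le C$. It follows that the $z$-derivatives of $\Delta_x$ are $\mathcal O(s)=\mathcal O(h)$. ∎

### Proof of Lemma 3. Ergodicity uniformly in the time step

*1. Drift.* We use the Lyapunov function of [15],

$$\mathcal H=\tfrac12|v|^2+U(x)+\tfrac\gamma2x\cdot v+\tfrac{\gamma^2}4|x|^2+C,$$

with $C$ so large that $\mathcal H\asymp\langle z\rangle^2$. For the drift $F(z)=(v,-\nabla U-\gamma v)$, A2 gives

$$F\cdot\nabla\mathcal H=-\tfrac\gamma2\big(|v|^2+x\cdot\nabla U\big)\le-c\mathcal H+C.$$

Put $W=\mathcal H^m$, so that $|\nabla^jW|\le C\langle z\rangle^{2m-j}$ for $j\le2$. By (12),

$$\mathbb E[Z_1-z]=hF(z)+\mathcal O(h^\alpha\langle z\rangle),\qquad\|Z_1-z\|_q\le C(h^{1/2}+h\langle z\rangle).$$

Taylor's formula gives $PW\le W-chW+Ch\langle z\rangle^{2m-2}+Ch^\alpha W$. Since $\alpha>1$, for small $h$ we obtain

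$$PW\le(1-ch)W+Ch. \tag{17}$$

This proves the moment bound.

*2. Overlap near the origin.* Let $|f|\le1$, $j\ge1$ and $t=jh\le1$. The law $Q^j(z,\cdot)$ is Gaussian with mean $(x+\mathcal F(t)v,\mathcal E(t)v)$. Its covariance is at least $c\operatorname{diag}((t^3+jh^{2\alpha})I_d,\,tI_d)$. Hence

$$|\nabla_vQ^jf|\le Ct^{-1/2},\qquad|\partial_x^\beta Q^jf|\le C(t^3+jh^{2\alpha})^{-|\beta|/2}. \tag{18}$$

We claim that, for some $M$ and all $z$,

$$|(P-Q)Q^{j-1}f(z)|\le C\langle z\rangle^M\Big(\frac h{(jh)^{1/2}}+\frac{h^2}{(jh)^{3/2}}+\frac{h^\sigma}j+h^2\Big). \tag{19}$$

For (TBU) and $|z|\le\Lambda$, apply (15) with $\phi=Q^{j-1}f$, and use (11) and (18). The four terms come, in order, from $|\tilde v-v|\le Ch\langle z\rangle$, from $|\beta|=1$, from $|\beta|\ge2$, and from the remainder. For $|z|>\Lambda$, the left side is at most $2\le2(|z|/\Lambda)^M\le2h^2\langle z\rangle^M$ if $M$ is large. For (CBU), the claim follows directly from (8) and (18).

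Now use $P^n-Q^n=\sum_{j=1}^nP^{n-j}(P-Q)Q^{j-1}$ and the moment bound. For $|z|\le1$ and $nh\le T\le1$,

$$|P^nf(z)-Q^nf(z)|\le C\big(\sqrt T+h^\sigma|\log h|\big).$$

Fix $T$, and then $h_0$, so that the right side is at most $\frac14$. Put $n_1=\lfloor T/h\rfloor$. By (18), there is an open ball $B$ around the origin, of radius at most 1 and independent of $h$, on which $Q^{n_1}f$ oscillates by at most $\frac12$. Thus $|P^{n_1}f(z)-P^{n_1}f(z')|\le1$ for $z,z'\in B$ and all $|f|\le1$. Two chains started in $B$ can therefore be coupled to agree at step $n_1$ with probability at least $\frac12$.

*3. Reaching $B$.* Let $|z|\le R$ and $n\le n_0=\lfloor1/h\rfloor$. Summing (12) gives

$$Z_n=z+h\sum_{i<n}F(Z_i)+(0,\sqrt{2\gamma}B_{nh})+\mathcal R_n,\qquad\|\mathcal R_n\|_2\le C_Rh^{\alpha-1}.$$

Here we used that the accumulated gradient noise is a martingale of size $\mathcal O(h^{1/2})$. The exact solution satisfies the same relation. Since $F$ is Lipschitz, Gronwall's inequality gives $\|Z_{n_0}-Z_0(1)\|_2\le C_Rh^{\alpha-1}$.

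By Girsanov's theorem, the law of $Z_0(1)$ is equivalent to a nondegenerate Gaussian. Thus $\mathbb P(Z_0(1)\in\frac12B)$ is positive. It is also lower semicontinuous in $z$, so it has a positive minimum on $|z|\le R$. Consequently, $P^{n_0}(z,B)\ge c_R>0$ for $|z|\le R$ and small $h$.

*4. Contraction.* We follow [16]. Let $P_*=P^{n_0+n_1}$. By (17), $P_*W\le\varkappa W+K$, with $\varkappa<1$ and $K$ independent of $h$. Write $S=W(z)+W(z')$. By Steps 2 and 3, if $S\le4K/(1-\varkappa)$, a maximal coupling of $P_*(z,\cdot)$ and $P_*(z',\cdot)$ succeeds with probability at least $c_*>0$, uniformly in small $h$.

Put $\epsilon=c_*/(2K)$ and $\mathsf d(z,z')=\mathbf 1_{\{z\ne z'\}}(2+\epsilon S)$. Under a maximal coupling, the expected distance after one step of $P_*$ is at most

$$2-c_*+\epsilon\varkappa S\quad\text{if }S\le\frac{4K}{1-\varkappa},\qquad2+\epsilon\,\frac{1+\varkappa}2S\quad\text{otherwise}.$$

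For $z\ne z'$, both are at most $\varkappa_*\mathsf d(z,z')$, with $\varkappa_*<1$ independent of $h$. So $P_*$ contracts the total variation distance with weight $1+\epsilon W$, which is complete on probability measures that integrate $W$. Its unique fixed point $\pi_h$ is invariant for $P$, and (17) gives $\pi_h(W)\le C$. Since $(n_0+n_1)h\le2$, the lemma follows. ∎

### Proof of Lemma 5. The one-step defect

Put $\Phi=Q\phi$. This function is smooth, $|\Phi|\le C\langle z\rangle^{2m}$, and each of its derivatives is bounded by a power of $1/h$ times $C\langle z\rangle^{2m}$.

*The integrator (TBU).* Let $z\sim\pi$ and $\mathcal S=\{(x,y):|x|\le\Lambda/2,\ |y|\le\Lambda/4\}$. For $|x|\le\Lambda/2$, define $\tilde v=T_{A_1}(v)$ for all $v$. The event $(x,\tilde v)\in\mathcal S$ implies $|z|\le\Lambda$, and its complement implies $|z|\ge\Lambda/8$. By the Cauchy–Schwarz inequality and the Gaussian tails of $\pi$, the complement contributes $\mathcal O(h^\infty)$ to $\pi(P\phi)$.

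Given $\mathcal G$, the density of $(x,\tilde v)$ on $\mathcal S$ is $(1-\tau b_k\cdot y)\pi(x,y)$. This factor cancels the denominator $J$ in (15), and we get

$$\pi(P\phi)=\mathbb E\int_{\mathcal S}\Big[(1-\tau b_k\cdot y)\Phi+\sum_\beta c_\beta\,\partial_x^\beta\Phi\Big](x,y)\,\pi(x,y)\,\mathrm dx\,\mathrm dy+\mathcal O(h^\infty).$$

Extending the integral to $\mathbb R^{2d}$ costs $\mathcal O(h^\infty)$. Taking the expectation and integrating by parts gives $\pi(P\phi)=\hat\rho(\Phi)+\mathcal O(h^\infty)$, where

$$\hat\rho=g(v)\Big[(1-\tau v\cdot\nabla U)e^{-U}+\sum_\beta(-\partial_x)^\beta\big(\mathbb E[c_\beta]\,e^{-U}\big)\Big].$$

The estimators with different indices $l$ are independent. Therefore $\hat\rho$ is obtained from (9) and (10) by replacing each $\partial^{\mu_l}U$ with $\mathbb E\hat U_{l,\mu_l}$.

For $l=k$, this replacement changes nothing. For $l<k$ and $|\mu|+|\beta'|\le r$, we have

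$$\partial^{\beta'}\mathbb E\hat U_{l,\mu}=h^{1-|\mu|}\,\mathbb E\big[\ell_{\mu^-}(Y)\,\partial^{\beta'}\partial_{i(\mu)}U(x+hY)\big]=\partial^{\beta'+\mu}U(x)+\mathcal O\big(h^{r+1-|\mu|-|\beta'|}\big).$$

The second equality uses Taylor's formula to degree $r-1-|\beta'|$, the definition of $\ell_\nu$, and A1.

Expand $\hat\rho-\rho$ by the product rule. Each term contains a coefficient $a_\kappa=\mathcal O(h^{|\kappa|}\langle v\rangle^{|\kappa|})$ and one of these errors with $|\mu|+|\beta'|\le|\kappa|$. The other factors are bounded by polynomials in $z$ times $\pi$. Thus $|\hat\rho-\rho|\le Ch^{r+1}\langle z\rangle^M\pi$, as required.

*The integrator (CBU).* Fix $\omega$, write $b=b_1$, and put

$$w=\big(\chi(z/\Lambda)\Delta_x,\ -\tau b+\chi(z/\Lambda)\Delta_v\big).$$

Then $P\phi(z)=\mathbb E\,\Phi(z+w)$. We have $|w|\le Ch\langle z\rangle$ and $|\nabla^jw|\le Ch$ for $1\le j\le4$. Taylor's formula gives

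$$\pi\big(\Phi(z+w)\big)=\pi\big(\Phi+w\cdot\nabla\Phi+\tfrac12ww^{\mathrm T}:\nabla^2\Phi\big)+\frac12\int_0^1(1-t)^2\,\pi\big(\nabla^3\Phi(z+tw)[w,w,w]\big)\,\mathrm dt.$$

For any smooth $H$, the chain rule gives $(\nabla H)(z+tw)=(I+t\nabla w)^{-\mathrm T}\nabla[H(z+tw)]$. Using this identity and integrating by parts three times removes all derivatives from $\Phi$ in the remainder. The remainder is therefore $\mathcal O(h^3)$.

Integration by parts also shows that, at a cost $\mathcal O(h^3)$, we may replace $\chi$ by 1 and $ww^{\mathrm T}$ by $h^2(0,b)(0,b)^{\mathrm T}$. The Gaussian identity

$$\pi\big(bb^{\mathrm T}:\nabla_v^2\Phi\big)=\pi\big((b\cdot v)\,b\cdot\nabla_v\Phi\big)$$

shows that the second-order term cancels the contribution of $\Delta_v$. What remains is affine in $b$. Averaging over $\omega$, we obtain

$$\begin{aligned}\pi(P\phi)&=\pi\Big(\Phi-\tau\nabla U\cdot\nabla_v\Phi+\frac{h^2}2(v\cdot\nabla U)\,v\cdot\nabla_x\Phi\Big)+\mathcal O(h^3)\\&=\int\Phi\,g(v)\Big(1+\tau v\cdot\nabla_x+\frac{h^2}2(v\cdot\nabla_x)^2\Big)e^{-U}\,\mathrm dz+\mathcal O(h^3).\end{aligned}$$

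Since $r=2$, $\varsigma^2=\mathcal O(h^3)$ and $\tau^2=h^2+\mathcal O(h^3)$, this equals $\rho(\Phi)+\mathcal O(h^3)$.

For both integrators, (13) now follows from Lemma 4. ∎

### Proof of Lemma 6. From the defect to the statistical error

Write $e_f$ for the error (2) with test function $f$. For $\phi\in\mathcal D$, put

$$f_\phi=\frac{P\phi-\phi}h,\qquad\Gamma_\phi=\frac{P(\phi^2)-(P\phi)^2}h=f_{\phi^2}-f_\phi\,(2\phi+hf_\phi).$$

*1. Both functions lie in a fixed multiple of $\mathcal T$.* Let the supports lie in $|z|\le R$, with $R\ge1$. For $|z|\le2R$, Taylor's formula and (7) give $|f_\phi|\le C$. For $|z|>2R$, Chebyshev's inequality and (7) give

$$|P\phi(z)|\le C\,\mathbb P\big(|Z_1-z|\ge|z|/2\big)\le Ch.$$

If the integrator is smooth, the chain rule gives $\nabla^jP\phi=P\nabla^j\phi+\mathcal O(h)$ for $j\le3$. Applying the preceding bounds to $\nabla^j\phi$ yields $|\nabla^jf_\phi|\le C$. The same bounds then hold for $\Gamma_\phi$.

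*2. The defect term.* The sum $M_N=\sum_{n<N}(\phi(Z_{n+1})-P\phi(Z_n))$ is a martingale, and

$$e_{f_\phi}=\frac{\phi(Z_N)-\phi(Z_0)-M_N}{Nh}-\pi(f_\phi). \tag{20}$$

Taking expectations gives $|\pi(f_\phi)|\le C\sqrt{\mathsf E}+C/(Nh)$. Since also $|\pi(f_\phi)|\le C$, we obtain

$$|\pi(f_\phi)|^2\le C\,\mathsf E+\frac C{1+Nh}.$$

It remains to prove $\mathsf E\ge c/(1+Nh)$.

*3. Long runs.* Fix $\phi\in C_c^\infty$ with $\nabla_v\phi\not\equiv0$, and add it to $\mathcal D$. By (7), $\Gamma_\phi\to2\gamma|\nabla_v\phi|^2$ pointwise as $h\to0$. By bounded convergence, $\pi(\Gamma_\phi)\ge2c_1>0$ for small $h$. Moreover,

$$\mathbb E[M_N^2]=Nh\big(\pi(\Gamma_\phi)+\mathbb E[e_{\Gamma_\phi}]\big).$$

If $|\mathbb E[e_{\Gamma_\phi}]|\ge c_1$, then $\mathsf E\ge c$ by Step 1. Otherwise, $\mathbb E[M_N^2]\ge c_1Nh$. By (20), the standard deviation of $e_{f_\phi}$ is then at least $(\sqrt{c_1Nh}-\sup|\phi|)/(Nh)$. This proves the claim when $Nh\ge T_0$, for a sufficiently large constant $T_0$.

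*4. Short runs.* By (7), the function $W=1+|z|^2$ satisfies $PW\le(1+Ch)W$. Apply the maximal inequality to the nonnegative supermartingale $(1+Ch)^{-n}W(Z_n)$. It gives a ball, independent of $h$, that contains all $Z_n$ with $nh\le T_0$ with probability at least $\frac12$.

Choose a nonzero $f\in\mathcal C$ with $f\ge0$ that vanishes on this ball. For $Nh\le T_0$, we have $e_f=-\pi(f)$ with probability at least $\frac12$. Hence $\mathsf E\ge\frac12\pi(f)^2>0$, which completes the proof. ∎
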